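# Few Labels Suffice for Fast Predictors: Optimal Rates for Proper Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper semi-supervised learner must return a classifier from a prescribed target class $H$, such as a class of fast predictors. Urner, Ben-David and Shalev-Shwartz showed that if the labels are realizable by an approximation class $H'$ of VC dimension $k$, then about $k/\epsilon$ labeled examples suffice. We reduce this to $O(\sqrt{\mu k}/\epsilon)$, where $\mu$ is the size of the largest set shattered by both classes. We also remove the realizability assumption. Our main result gives the worst-case excess error, up to a universal constant factor, as a function of both sample sizes, the confidence, the approximation error of $H'$ and the three dimensions involved. The learner modifies its first-stage classifier until $H$ is simple on the set where that classifier errs, and then estimates the effect of the remaining errors.

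## 1. Introduction

A deployed classifier often has to be cheap to evaluate or easy to read, even when no such classifier describes the data well. Urner et al. (2011) modeled this as *proper* semi-supervised learning (SSL), in which the learner has to output a nearly best member of a target class $H$. They proposed to learn an accurate classifier from an approximation class $H'$, label a large unlabeled sample with it, and fit $H$ to the result.

Write $d=\mathrm{VCdim}(H)$, $k=\mathrm{VCdim}(H')$ and $L=\ln(1/\delta)$. Their main result (Theorem 2 there) assumes that $H'$ contains a classifier with zero error. It obtains excess error $\epsilon$, with probability $1-\delta$, from $O((k\ln(1/\epsilon)+L)/\epsilon)$ labeled and $O((d\ln(1/\epsilon)+L)/\epsilon^2)$ unlabeled examples.

This pays the full price of learning $H'$, although the learned classifier is then discarded. We determine how much of that price is necessary. Let $\mu\le\min(d,k)$ be the largest size of a set shattered by both classes, and let $\tau$ be the best error in $H'$. With $m$ labeled and $u$ unlabeled examples, our learner has excess error of order

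$$
\rho=\frac{\sqrt{(\mu+L)\min(k+L,\,m)}}{m}
+\min\left\{\tau,\sqrt{\frac{\tau(d+L)}{m}}\right\}
+\sqrt{\frac{d+L}{m+u}}. \tag{1}
$$

It does not need to know $\tau$. For every nontrivial triple $(d,k,\mu)$ we give a pair of classes on which no proper learner beats $\min(1,\rho)$ by more than a constant factor.

For $\tau=0$ and fixed confidence, $O(\sqrt{\mu k}/\epsilon)$ labels therefore suffice, and $d$ affects only the unlabeled sample. Our results concern sample sizes. The training procedure is not computationally efficient, though its output is as fast as any member of $H$.

### 1.1. Related work

The logarithm in the bound of Urner et al. disappears if their first stage uses the optimal learner of Hanneke (2016). With the agnostic learners of Asilis et al. (2025) or Mathiasen et al. (2026), and ample unlabeled data, their scheme has excess error $O(\tau+(k+L)/m)$.

A second line of work uses true labels to remove the bias of predicted ones. It includes the difference estimator of survey sampling (Cassel et al., 1976), prediction-powered inference (Angelopoulos et al., 2023) and doubly robust self-training (Zhu et al., 2023). Our last step is this estimator. A routine combination of it with VC bounds already gives $O(\sqrt{dk}/\epsilon)$ labels for $\tau=0$ and $d\le k$. The main work in this paper is to replace $d$ by $\mu$, with no logarithmic loss and in the presence of noise. For $d=k$ and bounded $\mu$, this is the difference between $k/\epsilon$ and $\sqrt k/\epsilon$.

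The parameter $\mu$ is the *mutual VC dimension* of Hu & Peale (2023), whose work is the closest to ours. They showed that it characterizes when an *improper* learner can compete with $H$ on labels from $H'$. They also treated the related task of multiaccuracy. Their upper bounds grow at least quadratically in $1/\epsilon$. Their reduction, combined with Zou (2026), gives an improper learner that uses $O((\mu+L)/\epsilon^2)$ labels.

Learning with unrestricted deterministic labels was studied by Ben-David & Urner (2014) and Ben-David et al. (2026). Our lower bounds use the set-shattering configurations of the former. The case of a known labeling, which underlies the last term of (1), was studied by Ben-David & Ben-David (2011). Other borrowed techniques are credited where they are used.

### 1.2. Outline of the paper

Section 2 describes the learner informally. Section 3 states our main lemma, derives (1) from it, proves the matching lower bound and gives two applications. Section 4 proves the lemma.

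## 2. The algorithmic paradigm

The learner takes three steps, each with its own share of the labeled sample.

1. Learn a classifier, not necessarily in $H$, whose error is moderately small.
2. Repair it, so that $H$ cannot fit random signs well on the set where it errs.
3. Evaluate each $h\in H$ against the repaired classifier on the unlabeled data, correct these values with labeled data, and return the best $h$.

### 2.1. Correcting the predicted labels

If the first classifier has error $\eta$, the correction in step 3 is an average of terms that vanish outside a set of mass $\eta$. It can be estimated, uniformly over $H$, to within about $\sqrt{\eta d/m}$. So $\eta$ may be much larger than the desired accuracy.

### 2.2. Repairing the first classifier

Step 2 improves this to $\sqrt{\eta\mu/m}$. The two classes cannot both be rich on the same set. If $H$ is rich on the mistake set, then $H'$ is constrained there, and a short sample reveals a region that consists mostly of mistakes. We remove such regions until fresh samples stop revealing them. When $\tau>0$, an exceptional set of mass about $\tau$ may remain, and it accounts for the second term of (1).

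## 3. Formal presentation of our results

Let $P$ be a distribution over $X\times\{0,1\}$. Put $\mathrm{Err}_P(h)=\Pr[h(x)\ne y]$ and $\mathrm{opt}_H(P)=\inf_{h\in H}\mathrm{Err}_P(h)$. An *$H$-proper SSL learner* is a possibly randomized rule that maps $m$ examples from $P$ and $u$ examples from its marginal, all independent, to some $\hat h\in H$. Its *excess error* is $\mathrm{Err}_P(\hat h)-\mathrm{opt}_H(P)$.

We keep the notation $d,k,\mu,L$, assume $1\le d<\infty$ and $\delta\le1/e$, and make the usual measurability assumptions. The symbols $C,c,\lesssim,\gtrsim$ refer to universal constants, and the $\sigma_i$ are independent uniform signs. We use four known facts.

**(F1)** Let $\xi_1,\dots,\xi_r\in[0,1]$ be an adapted sequence with conditional means $e_t$. For $x>0$, each of
$$\textstyle\sum\xi_t\le2\sum e_t+x,\qquad \sum e_t\le2\sum\xi_t+2x$$
holds with probability at least $1-e^{-x}$. This follows from Markov's inequality and the conditional bounds $\mathbb E e^{\xi_t}\le e^{2e_t}$ and $\mathbb E e^{-\xi_t}\le e^{-e_t/2}$.

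**(F2)** If a binary class $G$ has VC dimension at most $d\ge1$, then $\mathbb E\sup_{g\in G}|\sum_{i\le r}\sigma_ig(x_i)|\lesssim\sqrt{dr}$ for all $x_1,\dots,x_r$ (Dudley, 1978).

**(F3)** Consider a class of $[-1,1]$-valued functions $\varphi$ with second moments at most $v$, and $M$ i.i.d. points $z_i$. With probability at least $1-e^{-x}$, all empirical means are within
$$C\Big(\tfrac1M\mathbb E\sup_\varphi\Big|\sum_i\sigma_i\varphi(z_i)\Big|+\sqrt{vx/M}+x/M\Big)$$
of the true means (symmetrization and Talagrand's inequality; see Bousquet, 2002). In particular, all empirical errors over $H$ are accurate to $C\sqrt{(d+x)/M}$.

**(F4)** There is a learner that, for every $P$, outputs from $m$ examples a classifier with error at most $C(\mathrm{opt}_{H'}(P)+(k+L)/m)$, with probability at least $1-\delta$ (Asilis et al., 2025; Mathiasen et al., 2026).

The following lemma describes what steps 2 and 3 achieve.

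**Lemma 1.** *Given $H,H',\delta$ and any classifier $f_0$, there is an $H$-proper SSL learner with the following guarantee. For every $P$, with $\tau=\mathrm{opt}_{H'}(P)$, with probability at least $1-\delta$ its excess error is at most*
$$
C\left(\sqrt{\frac{(\mu+L)\,\mathrm{Err}_P(f_0)}{m}}+\frac{\mu+L}{m}+\min\Big\{\tau,\sqrt{\frac{\tau d}{m}}\Big\}+\sqrt{\frac{d+L}{m+u}}\right).
$$

### 3.1. SSL using an approximation class

**Theorem 2.** *For all $H,H',\delta$ there is an $H$-proper SSL learner that, for every $P$, has excess error at most $C\rho$ with probability at least $1-\delta$. Here $\rho$ is given by (1) with $\tau=\mathrm{opt}_{H'}(P)$.*

*In particular, if $\mathrm{opt}_{H'}(P)\le c\epsilon$, then excess error $\epsilon$ is achieved with*
$$
m=O\left(\min\left\{\frac{\sqrt{(\mu+L)(k+L)}}{\epsilon},\ \frac{\mu+L}{\epsilon^2}\right\}\right),\qquad u=O\left(\frac{d+L}{\epsilon^2}\right).
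$$

*Proof.* We may assume $m\ge2(\mu+L)$, since otherwise $\rho\gtrsim1$. Apply (F4) to half of the labeled sample to obtain $f_0$ with $\mathrm{Err}_P(f_0)\lesssim\tau+\min(k+L,m)/m$. If $k=\infty$, any $f_0$ will do. Apply Lemma 1 with the other half, allowing failure probability $\delta/2$ in each stage.

Since $\mu\le k$, the quantity $(\mu+L)/m$ is at most the first term of (1). The only term not yet accounted for is $\sqrt{(\mu+L)\tau/m}$. It is at most $\tau+(\mu+L)/m$, and it is also at most $\sqrt{\tau(d+L)/m}$. ∎

**Remark 3.** The gain requires a change of algorithm. Let $H'$ contain all functions on $k$ points, and let $H$ consist of the zero function and the indicator of the last $k-1$ points. Spread mass $2\epsilon$ evenly over those points and label them 1. Give the first point label 0 and the remaining mass. From $ck/\epsilon$ examples, an ERM that predicts 0 off its sample typically mislabels most of the light points. The two-step learner of Urner et al. then returns the zero function, with excess error $2\epsilon$. Here $\mu=1$, so Theorem 2 needs only $O(\sqrt k/\epsilon)$ labels.

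We turn to lower bounds. Call $(x_0;Q_1,\dots,Q_s)$ a *configuration* for $H$ if:

- the $Q_i$ are disjoint nonempty finite sets of equal size that avoid $x_0$;
- for every $v\in\{0,1\}^s$, some $h\in H$ is 0 at $x_0$ and equals $v_i$ on each $Q_i$;
- $H$ has VC dimension at most $2s$ on $Q=\bigcup_iQ_i$.

**Lemma 4.** *There is a universal $\gamma>0$ for which the following holds. Take a configuration with $|Q|=r$, and let $w\in(0,1]$ satisfy $mw\le\gamma r$. Let the marginal put mass $w/r$ on each point of $Q$ and the rest on $x_0$, which has label 0. Let $\delta\le1/100$. For every proper learner with $m$ labels, even one that knows the marginal, some labeling of $Q$ makes the excess error at least*
$$c\,w\sqrt{\min(s+L,\,r)/r}$$
*with probability greater than $\delta$.*

*Proof.* On $Q$, write labels and hypotheses as signs, and draw the labels $\sigma_x$ uniformly. Let $O\subseteq Q$ be the set of points whose labels are observed. Put
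$$
W=\sum_i\Big|\sum_{x\in Q_i}\sigma_x\Big|,\qquad R=\max_{h\in H}\Big|\sum_{x\in O}\sigma_xh(x)\Big|,\qquad \Xi=\sum_{x\in Q\setminus O}\sigma_x\hat h(x).
$$
Comparing $\hat h$ with the hypothesis that takes the majority label on each $Q_i$ shows that the excess error is at least $w\Gamma/(2r)$, where $\Gamma=W-R-\Xi$. Given the learner's data and coins, $\Xi$ is a sum of $r-|O|$ independent signs.

We have $\mathbb E|O|\le\gamma r$. By (F2) we can fix $\gamma\le1/8$ so that $\mathbb ER\le\sqrt{sr}/32$. Let
$$\ell=\max\{s,\min(\lfloor r/2\rfloor,\lfloor L/4\rfloor)\}\gtrsim\min(s+L,r).$$
It suffices to show $\Pr[\Gamma\ge\sqrt{r\ell}/8]>\delta$ and then fix a labeling by averaging.

Suppose $\ell=s$. Khintchine's inequality gives $\mathbb EW\ge\sqrt{sr/2}$, so $\mathbb E\Gamma\ge\sqrt{sr}/2$. Also $\|\Gamma_+\|_2\le\|W\|_2+\|\Xi\|_2\le2\sqrt{sr}$. By Cauchy–Schwarz, $\Pr[\Gamma>\sqrt{sr}/4]\ge1/64$.

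Suppose $\ell>s$. By Markov's inequality, with probability at least $1/2$ we have $|O|\le r/2$ and $R\le\sqrt{sr}/8$. In that case split the terms of $\Xi$ into $\ell$ groups of size at least $r/(4\ell)$. By the Paley–Zygmund inequality, a sum of $b$ signs is at most $-\sqrt b/2$ with probability at least $3/32>e^{-3}$. If this happens in every group, then $-\Xi\ge\sqrt{r\ell}/4$. Hence $\Gamma\ge\sqrt{r\ell}/8$ with probability at least $e^{-3\ell}/2>e^{-4\ell}\ge\delta$. ∎

If $|Q|\ge mw/\gamma$, we can shrink the sets $Q_i$ until $r$ is the least multiple of $s$ with $r\ge mw/\gamma$. The lower bound then becomes
$$c\min\{w,\sqrt{w(s+L)/m}\}. \tag{2}$$

**Theorem 5.** *For all integers $k\ge2$ and $1\le\mu\le\min(d,k)$ there are classes $H,H'$ with these dimensions for which the following holds. For all $m\ge1$, $u\ge0$, $\tau\in[0,1]$ and $\delta\le1/100$, and every $H$-proper SSL learner, some $P$ with $\mathrm{opt}_{H'}(P)\le\tau$ makes the excess error at least $c\min(1,\rho)$ with probability greater than $\delta$.*

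*Proof.* Let $X$ be the disjoint union of a $k$-point set $X_1\ni x_0$ and $X_2=[d]\times\mathbb N\times\{0,1\}$. Let $H'$ consist of all functions that equal 1 on $X_2$. Put $s=\min(\mu,k-1)$. Choose disjoint $Q_1,\dots,Q_s\subseteq X_1\setminus\{x_0\}$ of size $\lfloor(k-1)/s\rfloor$, so that their union has size $r\ge k/4$.

Let $H_1$ consist of the indicators of all unions of the $Q_i$ if $\mu<k$, and of all subsets of $X_1$ if $\mu=k$. For $v\in\{0,1\}^d$, let $h_v$ vanish on $X_1$ and satisfy $h_v(i,j,b)=v_i\oplus b$. Set $H=H_1\cup\{h_v\}$. No member of $H$ takes the value 1 in both parts of $X$, so a shattered set lies in one part. It follows that the three dimensions are $d,k,\mu$. It suffices to obtain each term of (1), truncated at 1, separately.

*First term.* Every labeling of the configuration $(x_0;Q_1,\dots,Q_s)$ is realizable by $H'$. If $r\ge m/\gamma$, use (2) with $w=1$. If $L\le r<m/\gamma$, Lemma 4 with $w=\gamma r/m$ gives $c\sqrt{r(s+L)}/m\gtrsim\sqrt{(k+L)(\mu+L)}/m$.

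If $r<L$, we need only $c\min(1,L/m)$. Put mass $w=\min(1/2,L/(4m))$ on one randomly labeled point of $Q_1$, and the rest on $x_0$. That label is unobserved with probability at least $e^{-2wm}\ge\sqrt\delta$. So the excess error is at least $w$ with probability at least $\sqrt\delta/2>\delta$.

*Second term.* The point $x_0$ and the $d$ sets $\{(i,j,0):j\le b\}$ form a configuration for every $b$. Use (2) with $w=\tau$. Each of the resulting distributions has $\mathrm{opt}_{H'}\le\tau$.

*Third term.* Take the same configuration with $w=1$ and $m+u$ labeled examples. Map an example $((i,j,0),y)$ to the point $(i,j,1-y)$ with label 1. The image distribution is realizable by $H'$. The map preserves the error of each $h_v$, and members of $H_1$ have error 1 on the image. An SSL learner for the image therefore yields an equally good proper learner for the original problem. Now apply (2). ∎

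The first term is also sharp for familiar classes.

**Corollary 6.** *Let $H$ be the halfspaces in $\mathbb R^p$ and $H'$ the polynomial threshold functions of degree at most $t\ge1$, so that $k=\binom{p+t}{t}$. For $\epsilon,\delta\le c$, labels realizable by $H'$ and enough unlabeled data, the labeled sample complexity is*
$$\Theta\Big(\min\Big\{\sqrt{(p+L)(k+L)}/\epsilon,\ (p+L)/\epsilon^2\Big\}\Big).$$

*Proof.* Here $\mu=p+1$, so Theorem 2 gives the upper bound. Choose $x_0$ near the origin, and $\lfloor(k-1)/p\rfloor$ points near each of the $p$ standard basis vectors. No nonzero polynomial vanishes on an open set, so the points can be chosen with linearly independent monomial vectors. They are then shattered by $H'$. The halfspaces $\langle v,x\rangle>1/2$ make them a configuration with $s=p$ and $r\ge k/4$. The argument for the first term above now applies. ∎

For quadratic boundaries and fixed confidence, the answer is $\Theta(p^{3/2}/\epsilon)$ once $\epsilon\le p^{-1/2}$. Learning the boundary itself takes order $p^2/\epsilon$ labels.

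### 3.2. SSL under probabilistic Lipschitzness

Urner et al. call a deterministic labeling of $[0,1]^p$ *$\phi$-Lipschitz* if, for each $\lambda$, the points within distance $\lambda$ of an oppositely labeled point have mass at most $\phi(\lambda)$.

**Corollary 7.** *Suppose that the labeling is $\phi$-Lipschitz and $\phi(\lambda)\le c\epsilon$. Put $k=\lceil\sqrt p/\lambda\rceil^p$. Then $O(\sqrt{(d+L)(k+L)}/\epsilon)$ labeled and $O((d+L)/\epsilon^2)$ unlabeled examples suffice for learning $H$ properly.*

*Proof.* Divide the cube into $k$ cells of diameter at most $\lambda$, and let $H'$ consist of the functions that are constant on cells. The cells containing both labels have total mass at most $\phi(\lambda)$. Apply Theorem 2. ∎

The nearest neighbor bounds of Urner et al. (their Theorems 7 and 8) are at least linear in the number of cells. For $\phi(\lambda)=e^{-1/\lambda}$, and fixed $p,d,\delta$, their $\ln^p(1/\epsilon)/\epsilon$ becomes $\ln^{p/2}(1/\epsilon)/\epsilon$.

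## 4. Proof of Lemma 1

We first work on a finite set $U$. Let $F,G\subseteq\{0,1\}^U$ be nonempty classes whose mutual VC dimension is at most an integer $q\ge1$. They will come from $H'$ and $H$, respectively. We identify sets with their indicators. We write $D(\varphi)$ for a mean under $D$, and $\hat D_Z(\varphi)$ for a mean over a sample $Z$.

Fix an integer $J\ge1$ and $\eta\le1/16$ with $1/\eta$ a power of two. Set
$$\alpha=2^{-J}\eta,\qquad n_j=2^jq/\eta,\qquad n=n_J,\qquad M=2^Jn,\qquad \nu=2^Jq.$$
Then $\nu=\eta n=\alpha M=\sqrt{q\eta M}$. For $E\subseteq U$ and $z_i$ i.i.d. from $D$, define
$$\mathfrak R_D(E)=\mathbb E\max_{g\in G}\Big|\sum_{i\le M}\sigma_i1_E(z_i)g(z_i)\Big|.$$
This is subadditive in $E$. By Jensen's inequality, deleting terms independently of the signs cannot increase such an expectation. Hence $\mathfrak R_D(E)$ is monotone in $E$, and it does not decrease when $D$ is conditioned on a superset of $E$.

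### 4.1. Excluding one of three symbols

For $f\in F$ and $g\in G$, let $c_{f,g}(x)=\star$ if $f(x)=0$, and $c_{f,g}(x)=g(x)$ otherwise. If these functions realize all patterns in $\{\star,0,1\}^Q$, then both $F$ and $G$ shatter $Q$, and so $|Q|\le q$.

An *exclusion rule* receives a sample annotated with these symbols and a test point, and names one symbol. It *errs* if it names the true one. The next lemma is a list version of the one-inclusion algorithm (Haussler et al., 1994; Charikar & Pabbaraju, 2023).

**Lemma 8.** *There is an exclusion rule, independent of the order of its sample, that makes at most $q$ leave-one-out errors on every sample annotated by some $c_{f,g}$.*

*Proof.* A *line* is a set of three vectors that agree outside one coordinate. We claim that if $V\subseteq\{\star,0,1\}^Q$ realizes all patterns on no $q+1$ coordinates, then it contains at most $q|V|$ lines.

Use induction on $|Q|$, for all $q\ge0$. Delete one coordinate, and let $V_i$ be the set of shortened vectors with at least $i$ extensions in $V$. There are $|V_3|$ lines in the deleted direction. A shortened line that occurs in exactly $i$ layers of $V$ lies in each of $V_1,\dots,V_i$. The set $V_3$ satisfies the hypothesis with $q-1$, and is empty if $q=0$. So the number of lines is at most
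$$q|V_1|+q|V_2|+(q-1)|V_3|+|V_3|=q|V|.$$

For each $Q\subseteq U$, let $V^Q$ be the set of restrictions of the $c_{f,g}$ to $Q$. The claim applies to every subset of $V^Q$. By Hall's theorem, we can assign each line of $V^Q$ to one of its vectors so that no vector receives more than $q$ lines.

If the test point occurs in the sample, the rule names the first symbol other than its annotation. Otherwise, let $Q$ consist of the sample points and the test point. If one of the three extensions of the annotation is missing from $V^Q$, the rule names the first missing symbol. If none is missing, they form a line, and the rule names the symbol of the assigned vector. On contradictory annotations it names $\star$. Distinct leave-one-out errors correspond to distinct lines assigned to the true vector. ∎

### 4.2. A complex set can be partly predicted

Let $B$ be a sequence of $n$ points with binary labels. An *annotation* of $B$ gives $\star$ to each negative position and an arbitrary bit to each positive one. Given an annotation, let $\psi_t$ be the exclusion rule trained on the first $t$ positions.

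For $1\le j\le J$, let $I_j=\{n_{j-1},\dots,n_j-1\}$. Let $\bar\psi_j(x)$ be the symbol named most often by the $\psi_t(x)$ with $t\in I_j$, with ties broken in a fixed way. Define
$$A_j=\{x:\bar\psi_j(x)=\star\},\qquad b_j(x)=1[\bar\psi_j(x)=0],\qquad b_0=0.$$
Thus $A_j$ is a set predicted to be positive, and $b_j$ is a guess for $g$. Both depend only on the first $n_j$ positions.

Let $\mathcal A(B)$ be the family of all $A_j$, over all $j$ and all annotations. If $B$ has more than $5\nu$ positive positions, let $\mathcal A(B)$ be empty instead. In either case $|\mathcal A(B)|\le J2^{5\nu}$.

**Lemma 9.** *For every $\Lambda\ge1$ there is $C_\Lambda$, depending only on $\Lambda$, with the following property. Let $f\in F$ and $E=\{f=1\}$, and suppose $D(E)\le2\eta$ and $\mathfrak R_D(E)>C_\Lambda\nu$. Let $B\sim D^n$ be labeled by $f$. With probability at least $1-Ce^{-q}$, some $A\in\mathcal A(B)$ satisfies*
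$$D(A\cap E)>\Lambda\,(D(A\setminus E)+\alpha). \tag{3}$$

*Proof.* In this proof $\lesssim$ may depend on $\Lambda$. Draw i.i.d. pairs $(x_i,\sigma_i)$ for $i\le n+M$, and note that $n+M\le2M$. Let $B$ be the first $n$ points and $Z$ the rest. Put
$$S=\max_{g\in G}\Big|\sum_{i>n}\sigma_i1_E(x_i)g(x_i)\Big|,$$
and let $\mathcal N$ be the event that no member of $\mathcal A(B)$ satisfies (3). We will show that
$$\Pr[\mathcal N\text{ and }S>C'_\Lambda\nu]\le Ce^{-q}. \tag{4}$$

This suffices. The Efron–Stein inequality gives $\mathrm{Var}\,S\le2D(E)M\le4\nu^2$. With $C_\Lambda=C'_\Lambda+4$, Chebyshev's inequality gives $\Pr[S>C'_\Lambda\nu]\ge3/4$. Since $S$ is independent of $\mathcal N$, (4) bounds $\Pr[\mathcal N]$.

Put $q_j=jq$ for $1\le j<J$ and $q_J=q$, so that $\sum_je^{-q_j}\le3e^{-q}$. Put $r_j=Mq_j/n_j$. Then
$$\nu\le r_j\le j2^{-j}\eta M,\qquad r_J=\nu.$$
Each step below discards an event of probability at most $Ce^{-q}$. We never condition on these events or on $\mathcal N$.

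*Step 1: typical samples.* By (F1), for each $0\le j\le J$ at most $5\cdot2^jq$ of the first $n_j$ points lie in $E$. Likewise, at most $5\eta M$ points of $Z$ lie in $E$. The family $\mathcal A(B)$ has at most $e^{C\alpha M}$ members and is independent of $Z$. So (F1) and a union bound give, for all its members,
$$D(A\setminus E)\lesssim\hat D_Z(A\setminus E)+\alpha,\qquad \hat D_Z(A\cap E)\lesssim D(A\cap E)+\alpha. \tag{5}$$

*Step 2: the rule rarely errs.* Let $g$ maximize $|\sum_{i\le n+M}\sigma_i1_E(x_i)g(x_i)|$, with ties broken by a fixed order on $G$. Annotate $B$ by $c_{f,g}$. Conditionally on the multiset of pairs, $g$ is fixed and the order is uniformly random. We use the two-martingale argument of Aden-Ali et al. (2023), adapted to sampling without replacement.

Let $\xi_t$ indicate that $\psi_t$ errs at $x_{t+1}$. Reveal the order from the last position backwards. By Lemma 8, $\xi_t$ has conditional mean at most $q/(t+1)$. So (F1) gives $\sum_{t\in I_j}\xi_t\le3q_j$.

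Now reveal the order forwards. The conditional mean of $\xi_t$ is the fraction $e_t$ of positions $i>t$ at which $\psi_t$ errs. So (F1) gives $\sum_{t\in I_j}e_t\le8q_j$. Wherever $\bar\psi_j$ errs, at least a third of its $n_j/2$ voters err. Hence $\bar\psi_j$ errs at no more than $96r_j$ positions $i>n_j$.

*Step 3: on $\mathcal N$, the guesses are accurate.* Every point of $A_j\setminus E$ is an error of $\bar\psi_j$. By (5) and the failure of (3), the number of points of $Z$ in $A_j\cap E$ is therefore $\lesssim r_j$.

If $x\in E$ and $b_j(x)\ne g(x)$, then either $x\in A_j$ or $\bar\psi_j$ errs at $x$. Adding the at most $5\nu$ positive positions of $B$, we get
$$w_j:=\#\{i>n_j:x_i\in E,\ b_j(x_i)\ne g(x_i)\}\lesssim r_j. \tag{6}$$

For $1\le j<J$, the number $w_j$ is determined by the multiset and the first $n_j$ positions. Each position in $(n_j,n_{j+1}]$ is one of those counted by $w_j$ with conditional probability at most $w_j/M$. By (F1), at most $2n_jw_j/M+q_j$ of them are. By (6), on $\mathcal N$ this is at most $C''_\Lambda jq$.

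*Step 4: chaining.* Let $\mathcal M_j$ be the set of annotations of the first $n_j$ positions with the following property: for each $1\le i<j$, the guess $b_i$ computed from the annotation disagrees with it on at most $C''_\Lambda iq$ positive positions in $(n_i,n_{i+1}]$. These sets depend on the points but not on the signs. On $\mathcal N$, they contain the prefixes of the true annotation.

By Step 1, $|\mathcal M_1|\le2^{10q}$. For $0<\lambda\le1$, a set of size $a$ has at most $\lambda^{-b}e^{\lambda a}$ subsets of size at most $b$. Taking $\lambda=2^{-i}$, each member of $\mathcal M_i$ has at most $2^{C''_\Lambda i^2q}e^{10q}$ extensions in $\mathcal M_{i+1}$. Thus $\ln|\mathcal M_j|\lesssim j^3q$.

Condition on the points, and apply Hoeffding's inequality to the signs. For all $j$ and all members of $\mathcal M_j$,
$$\Big|\sum_{i>n}\sigma_i1_E(x_i)(b_j-b_{j-1})(x_i)\Big|\le\sqrt{2(\ln|\mathcal M_j|+q_j)\,v_j},$$
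where $v_j$ is the number of nonzero terms. For the true annotation, (6) and Step 1 give $v_j\lesssim j2^{-j}\eta M$.

Finally, the choice of $g$ gives $S\le|\sum_{i>n}\sigma_i1_E(x_i)g(x_i)|+10\nu$. Writing $g=(g-b_J)+\sum_j(b_j-b_{j-1})$, we obtain on $\mathcal N$
$$S\lesssim\nu+w_J+\sqrt{q\eta M}\sum_{j\ge1}j^22^{-j/2}\lesssim\nu.$$
This proves (4). ∎

### 4.3. Avoiding noisy examples

We will apply Lemma 9 to noisy labels, and to subsets of the positive set that the learner does not know. Listing the positions to be ignored would cost a factor $\ln(1/\eta)$. We list a large set that avoids them instead, in the spirit of the disjointness protocol of Håstad & Wigderson (2007).

A *block* is a labeled sample of size $2n$, divided into $32\nu$ segments of length $1/(16\eta)$. Its *candidates* are the members of $\mathcal A(B)$, where $B$ ranges over the subsequences formed by $16\nu$ of the segments. A block has at most $J2^{37\nu}$ candidates.

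**Lemma 10.** *Let $y:U\to\{0,1\}$, $f\in F$, $N=\{y\ne f\}$ and $O=\{y=0\}\setminus N$. Suppose $D(y)\le\eta$ and $D(N)\le\eta$. Let $E\subseteq\{y=1\}\setminus N$ satisfy $\mathfrak R_D(E)>C_\Lambda\nu$. With probability at least $1-Ce^{-q}$, a block drawn from $D$ and labeled by $y$ has a candidate $A$ with*
$$D(A\cap E)>\Lambda\,(D(A\cap O)+\alpha/2).$$

*Proof.* The complement of $E\cup O$ has mass at most $2\eta$. By (F1), with probability at least $1-e^{-q}$ at most $9\nu$ positions of the block fall in it. Condition on the set of these positions, and take the first $16\nu$ segments that avoid it. They form an i.i.d. sample of size $n$ from $D'=D(\cdot\mid E\cup O)$.

On $E\cup O$ we have $y=f=1_E$. Moreover, $D'(E)\le2\eta$ and $\mathfrak R_{D'}(E)\ge\mathfrak R_D(E)$. Apply Lemma 9 to $D'$, and multiply (3) by $D(E\cup O)\ge1/2$. ∎

### 4.4. The repair step

**Lemma 11.** *Let $D$ be a known distribution with full support on $U$. Let $y$ be an unknown labeling with $D(y)\le\eta/4$, and put $\tau_0=\min_{f\in F}D(y\ne f)$. From $14M$ labeled examples, and without knowing $\tau_0$, one can compute $a:U\to\{0,1\}$ for which the following holds with probability at least $1-Ce^{-q}$. The set $\{a\ne y\}$ has mass at most $2\eta$, and it is a union $E_0\cup E_1$ with*
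$$\mathfrak R_D(E_0)\lesssim\nu,\qquad D(E_1)\lesssim\tau_0+\alpha.$$

*Proof.* We run two rounds of one procedure. Its analysis is an energy-increment argument, as in weak regularity and multiaccuracy (Frieze & Kannan, 1999; Hébert-Johnson et al., 2018).

*One round.* A round is given a region $R\subseteq U$ and one or both of the signs $+,-$. For $p:U\to[0,1]$ write $p^+=p1_R$ and $p^-=(1-p)1_R$. We require $D(y^s)\le\eta$ for each sign $s$ in use. The class $F^s=\{f^s:f\in F\}$ again has mutual dimension at most $q$ with $G$.

Draw $3\cdot2^J$ blocks and a validation sample $V$ of size $M$, which makes $7M$ examples. For each sign $s$ in use, compute the candidates of every block from the labels $y^s$ and the classes $F^s,G$.

Let $\mathcal K_t$ be the set of all $p\in[0,1]^U$ that satisfy
$$D\big(1_W(1-p^s)\big)\le2\hat D_V\big(1_W(1-y^s)\big)+C_1K\alpha \tag{7}$$
for every sign $s$ in use, every $1\le K\le2^J$, and every union $W$ of at most $K$ candidates of sign $s$ from the first $t$ blocks. These sets are closed, convex and decreasing in $t$. Let $p_t$ be the element of $\mathcal K_t$ with least $L_2(D)$ norm.

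Call $t\in\{0,\dots,2^{J+1}-1\}$ *quiet* if
$$\|p_{t+K}-p_t\|^2\le K\alpha\quad\text{for all }1\le K\le2^J.$$
The round picks a quiet $t$ uniformly at random and returns $R\cap\{p_t>1/2\}$. If any of these objects is undefined, it returns the empty set.

*Validation.* There are at most $e^{CK\nu}$ unions of at most $K$ candidates, and they are independent of $V$. Recall that $\nu=\alpha M$. By (F1), for a suitable universal $C_1$ the following event $\mathcal V$ has probability at least $1-Ce^{-q}$. The function $p=y$ satisfies every constraint (7), and in each constraint
$$\hat D_V(1_W(1-y^s))\le2D(1_W(1-y^s))+C_1K\alpha.$$

On $\mathcal V$ we have $\|p_t\|^2\le D(y)$, so the returned set has mass at most $4D(y)\le\eta$. Since $p_{t+K}\in\mathcal K_t$, convexity gives
$$\|p_{t+K}-p_t\|^2\le\|p_{t+K}\|^2-\|p_t\|^2.$$
Scanning from the left, cover the non-quiet indices by disjoint intervals $[t,t+K)$, over each of which the squared norm grows by more than $K\alpha$. Their total length is at most $\eta/\alpha=2^J$. So at least half of the indices are quiet.

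Put $Y_t^s=\{p_t^s\le1/2\}$. At each of its points, either $p^s_{t+K}\le3/4$ or $|p_{t+K}-p_t|\ge1/4$. Thus
$$1_{Y_t^s}\le4(1-p^s_{t+K})+16(p_{t+K}-p_t)^2.$$
Suppose that $\mathcal V$ holds, $t$ is quiet and $K\le2^J$. Then every union $W$ of at most $K$ candidates of sign $s$ from blocks $t+1,\dots,t+K$ satisfies
$$D(W\cap Y_t^s)\le C_2\big(D(W\cap\{y^s=0\})+K\alpha\big), \tag{8}$$
where $C_2\ge1$ is universal. Fix $\Lambda=11C_2$.

*The mistakes at a quiet index.* For the analysis only, let $f$ attain $\tau_0$, let $N=\{y\ne f\}$, and let $K=\max(1,\lceil\tau_0/\alpha\rceil)$. Call a set $E$ *tame* if some set $W$ satisfies
$$D(E\cap W)\le\Lambda K\alpha,\qquad \mathfrak R_D(E\setminus W)\le C_\Lambda\nu.$$
Let $E_t^s=(\{y^s=1\}\cap Y_t^s)\setminus N$. We claim that for each $t$ and each sign $s$ in use,
$$\Pr[\mathcal V\text{ holds},\ t\text{ is quiet},\ E_t^s\text{ is not tame}]\le Ce^{-q}. \tag{9}$$

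If $K>2^J$, every set of mass at most $\eta$ is tame. So assume $K\le2^J$, which implies $\tau_0\le\eta$. Condition on $V$ and the first $t$ blocks. This fixes $E=E_t^s$, and we suppose that it is not tame. Let $O=\{y^s=f^s=0\}$.

Start with $W=\emptyset$ and go through the next $K$ blocks. If already $D(E\cap W)>\Lambda K\alpha$, declare the block a success and leave $W$ unchanged. Otherwise $\mathfrak R_D(E\setminus W)>C_\Lambda\nu$. Declare the block a success if it has a candidate $A$ of sign $s$ with
$$D(A\cap E\setminus W)>\Lambda(D(A\cap O)+\alpha/2),$$
and in that case add one such $A$ to $W$.

By Lemma 10, applied to $y^s$ and $f^s$, each block fails with conditional probability at most $Ce^{-q}$. By Markov's inequality, at least $K/2$ blocks succeed, except with probability $2Ce^{-q}$. In that case $D(W\cap E)\ge\Lambda D(W\cap O)$ and $D(W\cap E)\ge\Lambda K\alpha/4$, so
$$D(W\cap E)\ge\tfrac{\Lambda}{5}\big(D(W\cap O)+K\alpha\big).$$
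But $D(N)\le K\alpha$, so (8) would give $D(W\cap E)\le2C_2(D(W\cap O)+K\alpha)$. These two inequalities are incompatible, which proves (9).

On $\mathcal V$, each quiet index is selected with probability at most $2^{-J}$. Sum (9) over the $2^{J+1}$ indices and the signs. With probability at least $1-Ce^{-q}$, the event $\mathcal V$ holds and the sets $E_t^s$ at the selected index are tame.

*The two rounds.* Run the first round with region $U$ and sign $+$, and call its output $R$. On the validation event $D(R)\le\eta$. We may therefore run the second round, on fresh examples, with region $R$ and both signs. Let $a$ be the indicator of its output.

Every mistake of $a$ lies in $R\cup\{y=1\}$, which has mass at most $2\eta$. Outside $R$, a mistake lies in $N$ or in the tame set of the first round. Inside $R$, it lies in $N$ or in one of the two tame sets of the second round. Since $K\alpha\le\tau_0+\alpha$, subadditivity and monotonicity of $\mathfrak R_D$ complete the proof. ∎

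### 4.5. Completing the proof

Take $q=\lceil\mu+L+C\rceil$, with $C$ large enough that all failure probabilities below sum to at most $\delta$. We may assume $m\ge1024q$, since otherwise the bound is trivial. We may also assume $u\ge m$, since otherwise ERM on the labeled sample meets the bound by (F3).

*Reduction to a finite set.* Let $U=\{0,1,\dots,u\}$. Let $D$ give mass $63/64$ to the dummy element 0, and mass $1/(64u)$ to each other element. Draw $m$ independent elements from $D$. Place a fresh labeled example at each distinct nonzero index drawn, and an unlabeled example at every other nonzero index.

Together with the hidden labels, this gives a pool $(x_i,y_i)_{i\le u}\sim P^u$ that is independent of the draws. Conditionally on the pool, we therefore hold $m$ i.i.d. labeled draws from $D$.

Put $y(i)=y_i\oplus f_0(x_i)$. Let $F$ and $G$ consist of the functions $i\mapsto h(x_i)\oplus f_0(x_i)$, for $h\in H'$ and $h\in H$ respectively. Set all of these functions to 0 at the dummy element. The learner knows $F$ and $G$. Their mutual dimension is at most $\mu$, and $G$ has VC dimension at most $d$. If $g$ corresponds to $h\in H$, then the error of $h$ on the pool is
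$$64\,\big(D(y)+D(g)-2D(yg)\big). \tag{10}$$
By (F3), this is within $C\sqrt{(d+L)/u}$ of $\mathrm{Err}_P(h)$ for all $h\in H$.

Apply (F1) to $f_0$ and to a fixed member of $H'$ with error at most $\tau+1/u$. This gives
$$D(y)\lesssim\mathrm{Err}_P(f_0)+q/m,\qquad \tau_0\lesssim\tau+q/m.$$
Also $D(y)\le1/64$ always. From now on we condition on a pool with these properties.

*Choice of parameters.* Let $M$ be the largest number of the form $4^iq$ with $16M\le m$, so that $M\ge64q$. Use $M$ draws to form an empirical mean $\hat y$ of $y$. Let $\eta$ be the least integer power of four that is at least $\min\{1/16,\ 8\hat y+8q/M\}$. By (F1),
$$4D(y)\le\eta\lesssim D(y)+q/M.$$
We have $\eta M/q=4^J$ for an integer $J\ge1$. So the parameters have the form fixed at the start of this section, with $\alpha=\sqrt{q\eta/M}$.

*The corrected estimate.* Use $14M$ draws to obtain $a$ from Lemma 11. With a final sample $Z$ of $M$ draws, set
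$$\hat\theta(g)=D(ag)+\hat D_Z\big((y-a)g\big).$$
This is an unbiased estimate of $D(yg)$. The functions $(y-a)g$ have second moments at most $2\eta$, and their Rademacher term in (F3) is $\mathfrak R_D(\{a\ne y\})/M$. By the trivial bound and (F2),
$$\mathfrak R_D(E_1)/M\lesssim\min\{D(E_1),\sqrt{dD(E_1)/M}\}.$$
Treating the cases $\tau_0\le\alpha$ and $\tau_0>\alpha$ separately, we obtain from (F3)
$$\max_{g\in G}|\hat\theta(g)-D(yg)|\lesssim\alpha+\min\{\tau_0,\sqrt{\tau_0d/M}\}.$$
Treating the cases $\tau\le q/m$ and $\tau>q/m$ separately, and using $M\gtrsim m$, the right side is at most
$$C\Big(\sqrt{q\,\mathrm{Err}_P(f_0)/m}+q/m+\min\{\tau,\sqrt{\tau d/m}\}\Big).$$

The learner returns an $h\in H$ whose function $g$ minimizes $D(g)-2\hat\theta(g)$. The term $D(y)$ in (10) does not depend on $h$. So the excess error is at most a constant times the last display plus $C\sqrt{(d+L)/u}$. Since $q\lesssim\mu+L$ and $u\ge(m+u)/2$, Lemma 1 follows. ∎

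## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M., and Zrnic, T. Prediction-powered inference. *Science*, 382, 2023.

Asilis, J., Høgsgaard, M. M., and Velegkas, G. On agnostic PAC learning in the small error regime. arXiv preprint, 2025.

Ben-David, S. and Ben-David, S. Learning a classifier when the labeling is known. In *ALT*, 2011.

Ben-David, S. and Urner, R. The sample complexity of agnostic learning under deterministic labels. In *COLT*, 2014.

Ben-David, S., Hanneke, S., Mansouri, F., and Shaeiri, A. Near-optimal sample complexity of deterministic agnostic PAC learning. arXiv:2611.13210, 2026.

Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 2002.

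Cassel, C., Särndal, C., and Wretman, J. Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*, 63, 1976.

Charikar, M. and Pabbaraju, C. A characterization of list learnability. In *STOC*, 2023.

Dudley, R. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

Hanneke, S. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.

Håstad, J. and Wigderson, A. The randomized communication complexity of set disjointness. *Theory of Computing*, 3, 2007.

Haussler, D., Littlestone, N., and Warmuth, M. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

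Hu, L. and Peale, C. Comparative learning: A sample complexity theory for two hypothesis classes. In *ITCS*, 2023.

Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

Urner, R., Ben-David, S., and Shalev-Shwartz, S. Access to unlabeled data can speed up prediction time. In *ICML*, 2011.

Zhu, B., Ding, M., Jacobson, P., Wu, M., Zhan, W., Jordan, M., and Jiao, J. Doubly robust self-training. arXiv:2306.00265, 2023.

Zou, L.-Y. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
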